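# Graph-specific minimax risk for low-order network interference under Bernoulli assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Bernoulli($p$) assignment and bounded polynomial interference of fixed order $\beta$, the minimax mean squared error for the total treatment effect is known on the hardest graph of degree $d\ge\beta$. It has order $\min\{1,d^{k+1}/n\}$, where $k=\beta$, except that $k=\beta-1$ when $p=1/2$ and $\beta$ is even. This paper studies the minimax risk on a given graph $G$. We define a semidefinite program with value $\vartheta_k(G)$ and show that $\vartheta_k(G)^2$ bounds the worst-case risk of every estimator from below, up to a constant depending on $(\beta,p)$.

When $k=1$, a linear estimator attains this bound up to constants on every directed graph, with no degree condition. This covers additive interference and, under fair coins, pairwise interactions. When $k\ge2$, the minimax risk equals $\vartheta_k(G)^2$ within a factor $O((\log\log d)^2)$, provided that spillovers are diffuse and the average degree is at least $k$ and comparable to $d$. An example with $k=2$ shows that these conditions cannot both be dropped.

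Without diffuseness, we determine the rate at every order on random networks with independent edges. If edge probabilities are bounded away from one and all expected degrees have order $D\gg\log n$, the rate is $\min\{1,D^k/n\}$ with probability at least $0.9$. The worst-case rate has one more power of the degree.

## 1 Introduction

An analyst who has run a Bernoulli experiment on a network holds one particular graph. How precisely can the effect of treating everyone be estimated on that graph, and by which estimator? In the design-based setting potential outcomes are fixed, so the answer must hold uniformly over outcomes that may depend arbitrarily on the network.

This paper takes up the question in the low-order model of Cortez-Rodriguez et al. [2023]. Each outcome is a polynomial of degree at most $\beta$ in the treatments of a known neighborhood, with envelope $B$. CausalSmith [2026] solved the version in which an adversary also picks the graph, subject to a degree bound $d$. The rate is $B^2\min\{1,d^{k+1}/n\}$, it is attained by a clipped version of the SNIPE estimator, and disjoint complete blocks are hardest. The numerator is a local score energy $d^k$ times an overlap charge $d$.

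That paper suggests that the achievable risk on a given graph is governed by its local energies and overlap counts. We show that the orders of these quantities do not determine the minimax rate. The relevant quantity is instead

$$
\vartheta_k(G)=\max\ \frac1n\sum_{i}\sum_{|S|=k}\langle u_i,v_S\rangle .
$$

The maximum is over vectors with $\|u_i\|\le1$, $\sum_S\|v_S\|^2\le1$ and $\sum_S|\langle u_i,v_S\rangle|\le1$, such that $u_i\perp v_S$ whenever $S$ is not contained in the neighborhood of $i$.

The minimax risk is at least a constant times $B^2\vartheta_k(G)^2$ on every graph and at every order (Theorem 1). For $k=1$ this is the minimax rate on every graph (Theorem 2). For $k\ge2$ it is the rate within a factor $O((\log\log d)^2)$ when degrees are balanced and spillovers are diffuse (Theorem 3).

The overlap charge turns out to be fragile. Start from complete blocks of large size $D$, and delete each edge independently with probability $\epsilon\le1/2$. With probability at least $0.9$, and with no diffuseness condition, the minimax rate becomes

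$$
B^2\min\left\{1,\frac{D^k}{n(\epsilon+1/D)}\right\}.
$$

The worst-case risk of SNIPE stays at least of order $B^2D^{k+1}/n$ (Theorem 5).

The improvement comes from units that a treatment cannot affect. Their outcomes serve as controls for the baselines of the units it can affect, and the dual of the program chooses these controls.

The proofs have two main ingredients. The first is a prior that hides a treatment effect in the phase of a bounded, correlated baseline. It avoids the logarithmic loss caused by truncating a Gaussian prior. The second is a norm inequality showing that, within the stated factor, diffuse effect heterogeneity hides no more than baseline heterogeneity does.

Section 2 reviews related work, Section 3 gives the model, Section 4 states the results, and Section 5 interprets them. The appendices contain the proofs.

## 2 Related work

Cortez-Rodriguez et al. [2023] introduced SNIPE, and Eichhorn et al. [2024] extended it to general designs. It is a Riesz estimator in the sense of Harshaw et al. [2022]. The closest work is CausalSmith [2026], whose two outcome classes are used here. Its lower bound hides a polynomial perturbation in independent block baselines. Our lower bound extends that idea to arbitrarily correlated baselines, which is necessary on a general graph.

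Improvements on local weighting are known for first-order contrasts. For smooth anonymous interference on low-rank graphon networks, Li and Wager [2022] reduce the variance for the indirect effect from order $d^2/n$ to $d/n$ by balancing leading eigenvectors. Lu et al. [2024] develop a design-based eigenvector adjustment for additive models. The centering of the adjacency matrix in our proof of Theorem 5 follows the same idea. Our results add matching lower bounds, require no low-rank structure, and cover higher interaction orders.

Other work optimizes within a class of estimators. Sussman and Airoldi [2017] minimize integrated variance over linear unbiased estimators. Delarue and Lobel [2026] minimize worst-case risk over linear estimators whose weights depend on a unit's own treatment.

Kandiros et al. [2026] bound the minimax risk of a fixed network, over designs and estimators, under arbitrary neighborhood interference. Their bounds do not match on every graph. Karwa and Airoldi [2026] treat fixed and optimized designs under general exposure mappings. In both frameworks a unit's outcomes at different exposures vary freely, whereas the polynomial model ties them together.

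Several tools are borrowed. Matching a linear estimator to a hardest perturbation by duality follows Ibragimov and Khas'minskii [1985] and Donoho [1994]. Orthogonality on non-edges is the constraint behind the theta function of Lovász [1979]. The factorization norm used below is standard in Grothendieck theory [Pisier, 2012]. Linearizing a power series by tensor powers is due to Krivine [1979]. The dyadic step in Lemma 6 is the usual bound for triangular truncation [Kwapień and Pełczyński, 1970].

## 3 Setup and assumptions

The population is $[n]=\{1,\dots,n\}$. The order $\beta\ge1$ and the probability $p\in(0,1)$ are fixed. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\beta,p)$.

**Assumption 1** (Bernoulli assignment). *The treatments $Z_1,\dots,Z_n$ are independent Bernoulli($p$) variables.*

**Assumption 2** (Known graph and low-order outcomes). *A known directed graph $G$, with loops allowed, gives unit $i$ a neighborhood $N_i\subseteq[n]$, and*

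$$
Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j .
$$

Let $d\ge1$ bound every in-degree $|N_i|$ and every out-degree $|\{i:j\in N_i\}|$. The estimand is $\tau(Y)=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$.

**Definition 1** (Basis and exposed order). *Put $\chi_j=(z_j-p)/\sqrt{p(1-p)}$, $\chi_S=\prod_{j\in S}\chi_j$ and $\hat f(S)=\mathbb E[f\chi_S]$. For $|S|=r$, let*

$$
\alpha_r=\chi_S(\mathbf 1)-\chi_S(\mathbf 0)=\frac{(1-p)^r-(-p)^r}{\{p(1-p)\}^{r/2}} .
$$

*The exposed order $k$ is the largest $r\le\beta$ with $\alpha_r\ne0$.*

Thus $k=\beta-1$ if $p=1/2$ and $\beta$ is even, and $k=\beta$ otherwise. The functions $\chi_S$ are orthonormal, and

$$
\tau(Y)=\frac1n\sum_i\sum_{1\le|S|\le k}\alpha_{|S|}\hat Y_i(S). \tag{1}
$$

**Definition 2** (Outcome classes and risks). *Fix $G$, $B>0$ and $\Lambda\ge1$. Three classes of schedules satisfying Assumption 2 are defined by conditions on every unit $i$.*

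- *$\mathcal M_\infty$ requires $\max_z|Y_i(z)|\le B$.*
- *$\mathcal M_{\ell_1}$ requires $\sum_S|c_{i,S}|\le B$.*
- *The diffuse class $\mathcal M_\Lambda$ requires $\sum_S|c_{i,S}|\le B$ and $\mathbb E\operatorname{Var}(Y_i(Z)\mid Z_i)\le\Lambda B^2/d$.*

*The risks $R_\infty(G)$, $R_{\ell_1}(G)$ and $R_\Lambda(G)$ are the values of $\inf_{\hat\tau}\sup_Y\mathbb E(\hat\tau-\tau(Y))^2$ over these classes. The infimum is over all measurable functions of $Z$ and $(Y_i(Z))_i$, which may depend on $G$.*

The classes are nested, so $R_\Lambda\le R_{\ell_1}\le R_\infty\le4B^2$.

**Definition 3** (Linear estimators). *For a matrix $W$ indexed by units $i$ and sets $S\subseteq[n]$ with $1\le|S|\le k$, let*

$$
\hat\tau_W=\frac1n\sum_iY_i(Z)\sum_SW_{iS}\,\chi_S(Z).
$$

SNIPE corresponds to $W^0_{iS}=\alpha_{|S|}\mathbf 1\{S\subseteq N_i\}$. Entries with $S\not\subseteq N_i$ do not affect the mean of $\hat\tau_W$, so they can be used to reduce its variance.

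**Definition 4** (Factorization norm and graph parameter). *For matrices whose rows are indexed by units, let*

$$
\gamma(C)=\min\Big\{\Big(\sum_S\|v_S\|^2\Big)^{1/2}:\ C_{iS}=\langle u_i,v_S\rangle,\ \|u_i\|\le1\Big\},
$$

$$
\gamma^*(W)=\max_{\|u_i\|\le1}\Big(\sum_S\Big\|\sum_iW_{iS}u_i\Big\|^2\Big)^{1/2},
$$

*with vectors in any Euclidean space. Let $r\ge1$. A matrix $C$ with columns indexed by $r$-sets is **supported on $G$** if $C_{iS}=0$ whenever $S\not\subseteq N_i$. It is **feasible** if, in addition, $\gamma(C)\le1$ and each row satisfies $\|C_i\|_1\le1$. Its **value** is $n^{-1}\sum_{i,S}C_{iS}$. The largest value of a feasible matrix is $\vartheta_r(G)$.*

This is a semidefinite program in the Gram matrix of the vectors. For fixed $r$ its size is polynomial in $n$.

**Definition 5** (Balanced degrees). *The graph is $\rho$-balanced, for $\rho>0$, if $n^{-1}\sum_i\binom{|N_i|}{k}\ge\rho d^k$.*

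### 3.1 Discussion of the assumptions

Balance holds with $\rho=\{\bar d/(kd)\}^k$ whenever the average in-degree $\bar d$ is at least $k$.

Diffuseness places no further restriction on baselines or direct effects. It holds when no single neighbor dominates. Indeed, if a schedule in $\mathcal M_{\ell_1}$ has $\sum_{S\ni j}|c_{i,S}|\le\lambda B/d$ for all $j\ne i$, the Efron–Stein inequality allows $\Lambda=\max\{1,\beta\lambda\}$. This includes bounded polynomials in own treatment and the treated fraction of neighbors, when all degrees are of order $d$. Balance and diffuseness are hypotheses only in Theorem 3.

## 4 Main results

The results have the following scope.

| Result | Orders | Graphs | Outcome classes |
|---|---|---|---|
| Theorem 1: lower bound | all | all | $\ell_1$ and $\infty$ |
| Theorem 2: minimax rate | $k=1$ | all | $\ell_1$ and $\infty$ |
| Theorem 3: rate within $(\log\log d)^2$ | $k\ge2$ | balanced | diffuse |
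| Theorem 4: upper bound | all | all | $\ell_1$ and $\infty$ |
| Theorem 5: explicit rates | all | independent edges, comparable expected degrees | $\ell_1$ and $\infty$ |

**Theorem 1** (Lower bound on every graph). *For every $G$ and every $r\le\beta$ with $\alpha_r\ne0$,*

$$
R_{\ell_1}(G)\gtrsim B^2\vartheta_r(G)^2 .
$$

The bound applies to biased and nonlinear estimators. At exposed order one it is always attained up to constants.

**Theorem 2** (First-order frontier). *Suppose that $\beta=1$, or that $\beta=2$ and $p=1/2$. For every $G$,*

$$
R_{\ell_1}(G)\asymp R_\infty(G)\asymp B^2\vartheta_1(G)^2 .
$$

*The rate is attained by $\hat\tau_{\alpha_1W}$, where the $n\times n$ matrix $W$ minimizes*

$$
\gamma^*(W)+\sum_i\max_{j\in N_i}|W_{ij}-1| .
$$

The first term is a variance cost and the second a bias cost. The estimator fills in the non-edges of the adjacency matrix to make its norm small, and it downweights units whose effects are too expensive to estimate.

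On symmetric graphs the program has a closed form.

**Corollary 1** (Spectral formula). *Let $k=1$. Let $G$ be an undirected graph of degree $D\ge1$ whose automorphisms act transitively on ordered adjacent pairs, with all loops added. Let $\mathcal E$ be the sum of the absolute eigenvalues of its loopless adjacency matrix. Then*

$$
R_{\ell_1}(G)\asymp R_\infty(G)\asymp B^2\min\{1,nD^2/\mathcal E^2\}.
$$

The next theorem treats higher orders. Write $\ell_d=\log\log(d+16)$.

**Theorem 3** (Higher-order frontier under diffuse spillovers). *Suppose that $k\ge2$. For every $G$,*

$$
R_\Lambda(G)\lesssim B^2\Big\{(\Lambda+\ell_d^2)\,\vartheta_k(G)^2+\frac{d^k}{n}\Big\}.
$$

*If $G$ is $\rho$-balanced, then*

$$
\rho^2B^2\vartheta_k(G)^2\lesssim R_\Lambda(G)\lesssim(\Lambda+\ell_d^2+\rho^{-2})\,B^2\vartheta_k(G)^2 .
$$

*The upper bounds are attained by a linear estimator.*

The weights nearly minimize a convex function that can be evaluated by a semidefinite program of size $n^{O(\beta)}$; see Lemma 5. Without diffuseness, the first-order program still gives an upper bound at every order.

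**Theorem 4** (Transfer from first order). *For every $G$,*

$$
R_\infty(G)\lesssim B^2\Big\{d^{k-1}\vartheta_1(G)^2+\frac{d^k}{n}\Big\},
$$

*and a linear estimator attains this bound.*

So a graph with $\vartheta_1^2\lesssim d/n$ pays no overlap charge at any order. Random networks are the main example. Call $G$ an *independent-edge graph* if it has all loops and the events $\{j\in N_i\}$, $i\ne j$, are independent over ordered pairs, or over unordered pairs in the undirected case. Write $P_{ij}$ for their probabilities. The risks below are computed on the realized graph.

**Theorem 5** (Networks with independent edges). *Let $G$ be an independent-edge graph with $n\ge2$.*

*(a) Fix $\rho_0\in(0,1]$, on which constants may also depend. Suppose that $P_{ij}\le1-\epsilon$ with $\epsilon>0$. Suppose also that all expected in- and out-degrees, excluding loops, lie in $[\rho_0D,D]$, where $D/\log n$ exceeds a sufficiently large constant. With probability at least $0.9$,*

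$$
B^2\min\Big\{1,\frac{D^k}{n}\Big\}\lesssim R_{\ell_1}(G)\le R_\infty(G)\lesssim B^2\min\Big\{1,\frac{D^k}{\epsilon n}\Big\}.
$$

*(b) Partition the units into blocks of size $D$, where $D$ exceeds a sufficiently large constant. Let $P_{ij}=1-\epsilon$ within blocks and $P_{ij}=0$ between blocks, with $0\le\epsilon\le1/2$. With probability at least $0.9$,*

$$
R_{\ell_1}(G)\asymp R_\infty(G)\asymp B^2\min\Big\{1,\frac{D^k}{n(\epsilon+1/D)}\Big\}.
$$

*On the same event, consider any estimator $n^{-1}\sum_iw_i(Z)Y_i(Z)$ that is unbiased on $\mathcal M_{\ell_1}$ and whose weight $w_i$ depends only on treatments in $N_i$. Its worst-case risk is $\gtrsim B^2D^{k+1}/n$. This includes SNIPE.*

The attaining estimators use only the realized graph, so the probabilities $P_{ij}$ need not be known. Finally, Theorem 2 does not extend to $k=2$ without restrictions.

**Proposition 1** (A second-order obstruction). *Let $\beta=2$ and $p\ne1/2$. For infinitely many $n$ there is a graph with*

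$$
R_{\ell_1}(G)\gtrsim\frac{n^{1/16}}{\log n}\,B^2\max\{\vartheta_1(G),\vartheta_2(G)\}^2 .
$$

## 5 Discussion and extensions

On a balanced graph with $d^{k+1}\le n$, the ratio $n\vartheta_k(G)^2/d^k$ can be read as the overlap charge of that graph. By Lemma 2 it lies between $\rho^2$ and $d$, and Theorem 5(b) shows that every intermediate order occurs.

The charge depends on whether affected units have suitable unaffected controls. In a complete block, a treatment reaches every unit that might share the block's baseline, so no controls exist. Deleting a tenth of the edges changes local energies and total overlap counts only by constant factors. It also supplies controls for every treatment, and the charge disappears.

The exact optimality of SNIPE among local unbiased estimators on complete blocks [CausalSmith, 2026] therefore gives no guarantee on nearby graphs. On the thinned blocks with fixed $\epsilon>0$, uniformly consistent estimation is possible exactly when $D^k=o(n)$. Local unbiased weighting needs $D^{k+1}=o(n)$.

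### 5.1 Limitations and future work

For $k\ge2$, we do not determine $R_{\ell_1}(G)$ or $R_\infty(G)$ on every graph. Theorems 1 and 4 bracket them, and the bounds need not match. The graphs in Proposition 1 are far from balanced, so it remains open whether diffuseness can be dropped on balanced graphs. We also do not know whether the factor $(\log\log d)^2$ is necessary.

All results assume a correctly specified graph and fixed $(\beta,p)$, and constants are not optimized. Variance estimation for the new estimators is not treated.

# Appendices

By scaling, take $B=1$ throughout.

## A Proofs and auxiliary lemmas

The first three lemmas collect elementary facts. The symbol $\circ$ denotes the entrywise product.

**Lemma 1** (Factorization norm). *The function $\gamma$ is a norm with dual $\gamma^*$, and:*

*(a) $\gamma(C)\le\|C\|_F$ and $\gamma^*(W)\le\sqrt n\,\|W\|_{\rm op}$;*

*(b) $\gamma(CX)\le\gamma(C)\|X\|_{\rm op}$;*

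*(c) if $\psi_{iS}=\langle\xi_i,\zeta_S\rangle$, then $\gamma(\psi\circ C)\le\max_i\|\xi_i\|\max_S\|\zeta_S\|\,\gamma(C)$.*

*Proof.* For the triangle inequality, factor $C+C'$ by $(\sqrt t\,u_i,\sqrt{1-t}\,u_i')$ and $(v_S/\sqrt t,v_S'/\sqrt{1-t})$, with $t=\gamma(C)/\{\gamma(C)+\gamma(C')\}$. Maximizing $\sum_S\langle\sum_iW_{iS}u_i,v_S\rangle$ over $v$ gives the dual norm.

For (a), take the $u_i$ orthonormal in the first bound, and use $\sum_i\|u_i\|^2\le n$ in the second. For (b), multiply the matrix with columns $v_S$ by $X$. For (c), use $u_i\otimes\xi_i$ and $v_S\otimes\zeta_S$. ∎

**Lemma 2** (Range and dual of the program).

*(a) Every feasible $C$ has $\|C\|_F^2\le d$. Hence $\vartheta_r^2\le\min\{1,d^{r+1}/n\}$.*

*(b) If $G$ is $\rho$-balanced, some feasible $C$ of order $k$ has value at least $\rho\min\{1,\sqrt{d^k/n}\}$ and satisfies $\|C_i\|_2^2\le d^{-k}$ for all $i$.*

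*(c) $n\vartheta_r=\min_W\{\gamma^*(W)+\sum_i\max_{S\subseteq N_i,\,|S|=r}|W_{iS}-1|\}$, with empty maxima equal to zero.*

*Proof.* (a) We have $|C_{iS}|\le\|v_S\|$, and each $S$ lies in at most $d$ neighborhoods. Apply Cauchy–Schwarz over the at most $nd^r$ nonzero entries.

(b) Take $C_{iS}=d^{-k}\min\{1,\sqrt{d^k/n}\}\mathbf 1\{S\subseteq N_i\}$. Then $\|C\|_F\le1$ and $\|C_i\|_1\le1$.

(c) The objective is the maximum of $\langle W,C\rangle+\sum_{i,S}(1-W_{iS})C'_{iS}$ over $\gamma(C)\le1$ and over $C'$ supported on $G$ with $\|C_i'\|_1\le1$. Exchange minimum and maximum. The infimum over $W$ is $-\infty$ unless $C=C'$. The minimum is attained because the objective is coercive. ∎

For a multilinear polynomial $f$, define

$$
\partial_Uf=\sum_{T\cap U=\varnothing}\hat f(T\cup U)\chi_T,\qquad \nabla_uf=\sum_{|U|=u}\partial_Uf .
$$

Put $\eta=(1-2p)/\sqrt{p(1-p)}$, with the convention $0^0=1$.

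**Lemma 3** (Low-degree polynomials). *Let $f$ have degree at most $\beta$.*

*(a) $f\chi_S=\sum_{U\subseteq S}\sum_T\widehat{\partial_Uf}(T)\,\eta^{|(S\setminus U)\cap T|}\chi_{(S\setminus U)\cup T}$.*

*(b) The $\ell_1$ norms of the raw coefficients of $f$ and of $\hat f$ agree up to constants.*

*(c) If $|f|\le1$ on $\{0,1\}^n$, then $|\nabla_uf|\lesssim1$ and $\sum_j|\partial_jf|\lesssim1$ there.*

*Proof.* Part (a) follows from $\chi_j^2=1+\eta\chi_j$, where $U$ records the repeated coordinates that contribute the term $1$. For (b), each monomial of either basis expands into at most $2^\beta$ monomials of the other, with bounded coefficients.

For (c), multilinearity gives $|f|\le1$ on $[0,1]^n$. All norms on univariate polynomials of degree at most $\beta$ are equivalent. Restricting to lines through the center of the cube therefore gives $|f|\lesssim1$ on $[-1,2]^n$. For $z\in\{0,1\}^n$ and $s\in[-1,1]^n$, the polynomial

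$$
t\mapsto f\big(z+t\sqrt{p(1-p)}\,s\big)=\sum_Ut^{|U|}\partial_Uf(z)\prod_{j\in U}s_j
$$

is thus bounded on $[-1,1]$, so its coefficients are bounded. Take $s=\mathbf 1$, and then $s_j=\operatorname{sign}\partial_jf(z)$. ∎

The next lemma turns any feasible matrix into a lower bound.

**Lemma 4** (Phase prior). *Let $r\le\beta$ and $\alpha_r\ne0$, and let $C$ be feasible of order $r$ with value $\theta>0$. Then $R_{\ell_1}(G)\gtrsim\theta^2$. If also $\|C_i\|_2^2\le1/d$ for all $i$, then $R_\Lambda(G)\gtrsim\theta^2$.*

*Proof.* Changing the signs of rows preserves the hypotheses, so assume that every row sum $s_i$ is nonnegative. This can only increase $\theta$. Factor $C_{iS}=\langle u_i,v_S\rangle$ as in Definition 4 and put

$$
x(z)=\sum_Sv_S\chi_S(z),\qquad h_i(z)=\langle u_i,x(z)\rangle=\sum_SC_{iS}\chi_S(z).
$$

Then $\mathbb E\|x(Z)\|^2\le1$, and $h_i$ depends only on treatments in $N_i$. By Lemma 3(b), there is a constant $\delta\in(0,1/16]$ such that every $\delta h_i$ has raw coefficient mass at most one.

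*Step 1 (priors).* Define

$$
\Psi_i=\frac14\bigoplus_{m\ge0}2^{-(m+1)/2}u_i^{\otimes(2m+1)},
$$

so that $\|\Psi_i\|^2\le1/16$. Let $g$ be standard Gaussian on the span of the $\Psi_i$, and put $\varphi_i=\langle\Psi_i,g\rangle$. The two priors are the laws of

$$
Y_i^\pm(z)=\tfrac12\{\sin\varphi_i\pm\delta h_i(z)\cos\varphi_i\}.
$$

Every such schedule lies in $\mathcal M_{\ell_1}$. The design variance of $Y_i^\pm$ is at most $\|C_i\|_2^2$, so under the extra hypothesis the schedule lies in $\mathcal M_\Lambda$.

*Step 2 (separation).* By (1),

$$
\tau(Y^\pm)=\pm\frac{\delta\alpha_r}{2n}\sum_is_i\cos\varphi_i .
$$

Since $\mathbb E(1-\cos\varphi_i)\le1/32$, Markov's inequality gives $\sum_is_i\cos\varphi_i\ge n\theta/2$ with probability at least $15/16$.

*Step 3 (total variation).* Fix $z$. Then

$$
Y_i^\pm(z)=\tfrac12\sqrt{1+\delta^2h_i(z)^2}\ \sin\big(\varphi_i\pm\arctan(\delta h_i(z))\big).
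$$

The amplitude is the same under both signs, so only the phases differ. Suppose that $y=\delta\|x(z)\|\le1/2$, and let

$$
\mu=4\bigoplus_{m\ge0}\frac{(-1)^m2^{(m+1)/2}}{2m+1}\,(\delta x(z))^{\otimes(2m+1)} .
$$

The arctangent series gives $\langle\Psi_i,\mu\rangle=\arctan(\delta h_i(z))$ for every $i$. Also $\|\mu\|^2\le32y^2/(1-2y^4)\le64y^2$.

Let $\mu'$ be the projection of $\mu$ onto the span of the $\Psi_i$. The two outcome vectors are one and the same function of $g+\mu'$ and of $g-\mu'$. Their total variation distance is therefore at most $\|\mu'\|\le8y$. This bound is trivial when $y>1/2$. Averaging over $Z$, the two laws of the data are within total variation $8\delta\le1/2$.

*Step 4 (testing).* For any estimator, the probabilities of $\{\alpha_r\hat\tau\le0\}$ under the plus prior and $\{\alpha_r\hat\tau>0\}$ under the minus prior sum to at least $1/2$. One of them is at least $1/4$. By Step 2, under that prior $|\hat\tau-\tau|\ge\delta|\alpha_r|\theta/4$ with probability at least $3/16$. ∎

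The higher-order upper bounds use a dual description of linear estimators. Fix a large constant $c_0$. Consider Euclidean vectors $a_{iU}$ and $b_Q^i$, indexed by units and sets of size at most $k$. Require that $a_{iU}=0$ unless $U\subseteq N_i$, and that $b_Q^i=b_Q$ does not depend on $i$ when $Q\ne\varnothing$. Impose, for all $i$ and $u$,

$$
\sum_U\|a_{iU}\|^2\le c_0,\quad \Big\|\sum_{|U|=u}a_{iU}\Big\|^2\le c_0,\quad \sum_{Q\ne\varnothing}\|b_Q\|^2\le c_0,\quad \sum_l\|b_\varnothing^l\|^2\le d. \tag{2}
$$

For the diffuse class, also impose

$$
\sum_{U\not\subseteq\{i\}}\|a_{iU}\|^2\le c_0\Lambda/d. \tag{3}
$$

Let $\mathcal K$ be the set of all resulting matrices

$$
K_{iS}=\sum_{U\subseteq S}\langle a_{iU},b^i_{S\setminus U}\rangle,\qquad S\subseteq[n],\ 1\le|S|\le k. \tag{4}
$$

These conditions are linear in the Gram matrix of the vectors and bound it, so $\mathcal K$ is compact and convex. Write $\hat Y$ for the matrix $(\hat Y_i(S))$ with the same index set.

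**Lemma 5** (Dual form of the linear risk). *Let $\mathcal M$ be $\mathcal M_\infty$ or $\mathcal M_\Lambda$, and put*

$$
\Phi(W)=\max_{Y\in\mathcal M}\langle W^0-W,\hat Y\rangle+\max_{K\in\mathcal K}\langle W,K\rangle .
$$

*The root mean squared error of $\hat\tau_W$ on $\mathcal M$ is at most $\Phi(W)/n$, and*

$$
\inf_W\Phi(W)/n=\max\{\tau(h):h\in\mathcal M,\ \hat h\in\mathcal K\}.
$$

*Proof.* By (1) and the symmetry of $\mathcal M$, the first term of $\Phi$ is $n$ times the largest absolute bias.

For $Y\in\mathcal M$, the standard deviation of $n\hat\tau_W$ is the maximum of $\langle W,K\rangle$ over the matrices $K_{iS}=\mathbb E[xY_i\chi_S]$, where $x$ is a function of $Z$ with $\mathbb Ex=0$ and $\mathbb Ex^2\le1$. We check that each such $K$ lies in $\mathcal K$. With coordinates indexed by sets $T$ of size at most $\beta$, take

$$
a_{iU}(T)=\widehat{\partial_UY_i}(T),\qquad b_Q(T)=\eta^{|Q\cap T|}\hat x(Q\cup T),\qquad b^i_\varnothing(T)=\hat x(T)\mathbf 1\{T\subseteq N_i\}.
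$$

Lemma 3(a) gives (4), because $a_{iU}(T)=0$ unless $T\subseteq N_i$.

Each coefficient of $Y_i$ appears in at most $2^\beta$ of the vectors $a_{iU}$. This gives the first bound in (2). It also gives (3), since

$$
\mathbb E\operatorname{Var}(Y_i\mid Z_i)=\sum_{T\not\subseteq\{i\}}\hat Y_i(T)^2 .
$$

The second bound in (2) follows from Lemma 3(c). The third holds because a set can be written as $Q\cup T$ in at most $3^{2\beta}$ ways. The fourth holds because $\hat x(\varnothing)=0$ and a nonempty set lies in at most $d$ neighborhoods.

Finally, the minimax theorem gives

$$
\inf_W\Phi(W)=\max_{h\in\mathcal M,\,K\in\mathcal K}\ \inf_W\{n\tau(h)+\langle W,K-\hat h\rangle\}.
$$

The inner infimum is finite only if $K=\hat h$. ∎

One consequence of (2) is used repeatedly. Put $m_i=\sum_{Q\subseteq N_i}\|b_Q^i\|^2$. For any family $\mathcal P$ of pairs of subsets of $N_i$, the degree bound and Cauchy–Schwarz give

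$$
\sum_im_i\lesssim d,\qquad \sum_{(U,Q)\in\mathcal P}|\langle a_{iU},b_Q^i\rangle|\lesssim\sqrt{|\mathcal P|\,m_i}. \tag{5}
$$

Call a quantity *negligible* if it is $O(\sqrt{nd^k})$. Since $\sum_i\sqrt{m_i}\lesssim\sqrt{nd}$, terms of size $O(\sqrt{d^{k-1}m_i})$ have a negligible sum over $i$. This applies to any sum that involves $O(d^{k-1})$ pairs per unit.

In (4), the term $U=\varnothing$ represents confounding by baselines, and the other terms represent confounding by heterogeneous effects. The last lemma absorbs the latter when the total is supported on $G$.

**Lemma 6** (Absorption). *Let $C$ have columns indexed by $k$-sets, be supported on $G$, and satisfy*

$$
C_{iS}=C^0_{iS}+E_{iS}+\sum_{\varnothing\ne U\subsetneq S}\langle a_{iU},b_{S\setminus U}\rangle,
$$

*where $a_{iU}$ and $b_Q$, for $1\le|U|,|Q|<k$, are arbitrary Euclidean vectors. Let $\lambda_i>0$ satisfy $\lambda_i\ge2^k\sum_{Q\subseteq N_i}\|b_Q\|^2$ and take at most $q$ distinct values. Then*

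$$
\gamma(C)\le2(1+\lceil\log_2q\rceil)\,\gamma(C^0)+2\|E\|_F+\Big(\sum_i\lambda_i\sum_U\|a_{iU}\|^2\Big)^{1/2}.
$$

*Proof.* Define a linear map $L$ by $(Lw)_U=\sum_{S\supset U}w_Sb_{S\setminus U}$ for $1\le|U|<k$. The last term in the decomposition is a matrix $C^1$ with rows $L^\top a_i$, where $a_i=(a_{iU})_U$.

*Step 1 (using the support).* Let $X$ be the matrix with rows $LC_i/\sqrt{\lambda_i}$. We claim that $\gamma(X)\le\gamma(C)$. Take an optimal factorization $C_{iS}=\langle u_i,v_S\rangle$, and let $e$ index the coordinates of the vectors $b_Q$. Since $C$ is supported on $G$,

$$
X_{i,(U,e)}=\lambda_i^{-1/2}\sum_Q\mathbf 1\{Q\subseteq N_i\}\langle u_i,v_{U\cup Q}\rangle\,b_Q(e).
$$

Here $Q$ ranges over the $(k-|U|)$-sets disjoint from $U$ with $b_Q\ne0$. The entry is the inner product of

$$
\tilde u_i=\lambda_i^{-1/2}\big(\mathbf 1\{Q\subseteq N_i\}\|b_Q\|\,u_i\big)_Q
\quad\text{and}\quad
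\tilde v_{U,e}=\big(v_{U\cup Q}\,b_Q(e)/\|b_Q\|\big)_Q,
$$

where the components of $\tilde v_{U,e}$ outside that range are zero. Now $\|\tilde u_i\|^2\le2^{-k}$ and $\sum_{U,e}\|\tilde v_{U,e}\|^2\le2^k\gamma(C)^2$, which proves the claim.

*Step 2 (spectral split).* Choose an orthonormal basis $w_t$ with $Lw_t=\sigma_ty_t$, where the $y_t$ are orthonormal for $\sigma_t>0$ and zero for $\sigma_t=0$. Express the rows of $C$, $C^0$, $C^1$ and $E$ in this basis. This changes neither $\gamma$ nor the Frobenius norm. By Step 1 and Lemma 1(b), the matrix

$$
X'_{it}=\langle X_i,y_t\rangle=\sigma_tC_{it}/\sqrt{\lambda_i}
$$

has $\gamma(X')\le\gamma(C)$. Put $\psi_{it}=\lambda_i/(\lambda_i+\sigma_t^2)$. Then

$$
(1-\psi_{it})C_{it}=\frac{\sqrt{\lambda_i}\,\sigma_t}{\lambda_i+\sigma_t^2}X'_{it},
\qquad
\frac{\sqrt{\lambda_i}\,\sigma_t}{\lambda_i+\sigma_t^2}=\int_0^\infty\sqrt{\lambda_i}\,e^{-\lambda_is}\cdot\sigma_te^{-\sigma_t^2s}\,ds .
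$$

Each factor of the integrand has squared $L^2$ norm at most $1/2$. Lemma 1(c) gives $\gamma((1-\psi)\circ C)\le\gamma(C)/2$. The triangle inequality then yields

$$
\gamma(C)\le2\gamma(\psi\circ C)\le2\gamma(\psi\circ C^0)+2\|E\|_F+2\|\psi\circ C^1\|_F .
$$

*Step 3 (the term $C^1$).* We have $C^1_{it}=\sigma_t\langle a_i,y_t\rangle$ and $\psi_{it}\sigma_t\le\sqrt{\lambda_i}/2$. Hence $4\|\psi\circ C^1\|_F^2\le\sum_i\lambda_i\|a_i\|^2$.

*Step 4 (the term $C^0$).* Put $H=1+\lceil\log_2q\rceil$, and rank the distinct values of $\lambda_i$ increasingly within $\{1,\dots,2^{H-1}\}$. Each column of $\psi$ is a nondecreasing $[0,1]$-valued function of the rank. It is therefore a convex combination of indicators of final segments, the empty segment included.

Each final segment is a disjoint union of at most $H$ dyadic intervals, and each rank lies in $H$ dyadic intervals. So $\psi_{it}=\langle\xi_i,\zeta_t\rangle$ for vectors indexed by dyadic intervals, with $\|\xi_i\|^2\le H$ and $\|\zeta_t\|^2\le H$. Lemma 1(c) gives $\gamma(\psi\circ C^0)\le H\gamma(C^0)$. ∎

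## B Verification note

The proofs have not been machine-checked. Beyond elementary probability, they use three published results.

1. **Minimax theorem** [Sion, 1958]. For a function that is affine in each argument, on a product of finite-dimensional convex sets of which one is compact, the infimum and supremum can be exchanged.
2. **Little Grothendieck inequality** [Pisier, 2012]. For every real matrix $W$,
$$
\gamma^*(W)\le\sqrt{\pi/2}\,\max_{\|b\|\le1}\sum_i|\langle W_i,b\rangle| .
$$
3. **Symmetrization and contraction** [Ledoux and Talagrand, 1991]. For independent square-integrable random vectors $X_i$,
$$
\mathbb E\max_{\|b\|\le1}\sum_i\big\{|\langle X_i,b\rangle|-\mathbb E|\langle X_i,b\rangle|\big\}\le4\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}.
$$

## C Proofs of the main results

*Proof of Theorem 1.* If $\vartheta_r(G)>0$, apply Lemma 4 to an optimal feasible matrix. Otherwise there is nothing to prove. ∎

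*Proof of Theorem 2.* The lower bound is Theorem 1. Let $W$ be the stated minimizer and put $e_i=\max_{j\in N_i}|W_{ij}-1|$. By Lemma 2(c), $\gamma^*(W)+\sum_ie_i=n\vartheta_1$. For $Y\in\mathcal M_\infty$, equation (1) and Lemma 3(a) give

$$
\begin{aligned}
\frac n{\alpha_1}(\hat\tau_{\alpha_1W}-\tau)
={}&\sum_{j,T}\eta^{|T\cap\{j\}|}\chi_{T\cup\{j\}}\sum_iW_{ij}\hat Y_i(T)\\
&+\sum_i\sum_{j\in N_i}(W_{ij}-1)\,\partial_jY_i+\sum_i(\nabla_1Y_i-\mathbb E\nabla_1Y_i).
\end{aligned}
$$

We bound the $L^2$ norm of each term by $O(n\vartheta_1)$.

1. **First term.** A set arises as $T\cup\{j\}$ in boundedly many ways. The squared norm is therefore $\lesssim\sum_{j,T}\{\sum_iW_{ij}\hat Y_i(T)\}^2$. This is at most $\gamma^*(W)^2$, because $\sum_T\hat Y_i(T)^2\le1$.

2. **Second term.** It is $O(\sum_ie_i)$ pointwise, by Lemma 3(c).

3. **Third term.** Since $\beta\le2$, we can write $\nabla_1Y_i-\mathbb E\nabla_1Y_i=\sum_{j\in N_i}L_{ij}\chi_j$. Two applications of Lemma 3(c) give $\|L_i\|_1\lesssim1$. The norm of the term is $\|\sum_iL_i\|_2$. By convexity and scaling, it suffices to treat the case in which each nonzero row has a single entry $\pm1$, in position $j(i)\in N_i$.

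   Let $\nu_j=|\{i:j(i)=j\}|$. The norm is at most $\|\nu\|_2$. If $\nu\ne0$, the matrix $C_{ij}=\mathbf 1\{j(i)=j\}\nu_j/\|\nu\|_2$ is feasible, as one sees by taking $u_i$ to be the coordinate vector of $j(i)$. Its entries sum to $\|\nu\|_2$, so $\|\nu\|_2\le n\vartheta_1$. ∎

*Proof of Corollary 1.* First omit the loops, and let $A$ be the adjacency matrix. Averaging over automorphisms shows that some optimal matrix is a multiple of $A$.

Any factorization gives $\mathcal E\le\sqrt n\,\gamma(A)$, since the nuclear norm of a product is at most the product of the Frobenius norms. Conversely, write $A=|A|^{1/2}\cdot\operatorname{sign}(A)|A|^{1/2}$, with functions of $A$ defined spectrally. By transitivity, each row of the first factor has squared norm $\mathcal E/n$. The second factor has squared Frobenius norm $\mathcal E$. So $\gamma(A)=\mathcal E/\sqrt n$, and the loopless value is $\min\{1,D\sqrt n/\mathcal E\}$. This is at least $n^{-1/2}$, because $\mathcal E\le n\sqrt D$.

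With loops, the diagonal of a feasible matrix has Frobenius norm at most one. It contributes at most $n^{-1/2}$ to the value, and removing it leaves $\gamma\le2$. Loops therefore change $\vartheta_1$ by a factor of at most three. Apply Theorem 2. ∎

*Proof of Theorem 3.* By Lemma 5, the upper bounds follow from a bound on $\tau(h)$ for $h\in\mathcal M_\Lambda$ such that $\hat h$ has the form (4), subject to (2) and (3).

1. **Negligible entries.** In (1), the entries with $|S|<k$ or $i\in S$ involve $O(d^{k-1})$ pairs per unit. Their contribution to $n\tau(h)$ is negligible.

   By (5), only $O(n/d)$ units have $m_i>d^2/n$. They contribute $O(\sqrt{d^k}\sqrt{(n/d)\,d})$, which is also negligible. Discard these units.

   For the remaining units, put $C_{iS}=\hat h_i(S)\mathbf 1\{i\notin S\}$ for $|S|=k$. This matrix is supported on $G$, and $\|C_i\|_1\lesssim1$ by Lemma 3(b).

2. **Decomposition.** Write $\mathbf 1\{i\notin Q\}=\langle\xi_i,\zeta_Q\rangle$ with $\xi_i=(1,\mathbf 1_{\{i\}})$ and $\zeta_Q=(1,-\mathbf 1_Q)$. Set
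$$
a'_{iU}=\mathbf 1\{i\notin U\}\,a_{iU}\otimes\xi_i,\qquad b'_Q=b_Q\otimes\zeta_Q .
$$
Then $C$ has the form required in Lemma 6, with vectors $a'$ and $b'$ and with
$$
C^0_{iS}=\langle a'_{i\varnothing},b'_S\rangle,\qquad E_{iS}=\mathbf 1\{i\notin S\}\langle a_{iS},b^i_\varnothing\rangle .
$$
Conditions (2) and (3) give
$$
\gamma(C^0)\lesssim1,\qquad \|E\|_F^2\lesssim\Lambda,\qquad \sum_{U\ne\varnothing}\|a'_{iU}\|^2\lesssim\Lambda/d .
$$

3. **Absorption.** Let $s_i$ be the least nonnegative integer with $2^{s_i}d/n\ge m_i$, and put $\lambda_i=2^k(k+1)2^{s_i}d/n$. These numbers satisfy the hypothesis of Lemma 6, because $\|b'_Q\|^2\le(k+1)\|b_Q\|^2$. They take at most $2+\log_2d$ values, and $\sum_i\lambda_i\lesssim d$ by (5). Hence $\gamma(C)\lesssim\ell_d+\sqrt\Lambda$.

4. **Upper bounds.** Extend $C$ by zero rows. Both $C$ and $-C$ become feasible after division by a constant multiple of $\ell_d+\sqrt\Lambda$. Together with Step 1 and $\tau(h)\le1$, this gives
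$$
\tau(h)\lesssim(\ell_d+\sqrt\Lambda)\,\vartheta_k+t,\qquad t=\min\{1,\sqrt{d^k/n}\}.
$$
On a $\rho$-balanced graph, Lemma 2(b) gives $t\le\vartheta_k/\rho$.

5. **Lower bound.** By Lemma 4, it suffices to find a feasible matrix with $\|C_i\|_2^2\le1/d$ for all $i$ and value at least $\rho\vartheta_k/2$. If $\vartheta_k<2t$, use Lemma 2(b).

   Otherwise, start from an optimal matrix and set to zero each row with $\|C_i\|_2^2>1/d$. By Lemma 2(a), there are at most $d^2$ such rows. The value falls by at most $\min\{1,d^2/n\}\le t\le\vartheta_k/2$, where the first inequality uses $k\ge2$. ∎

*Proof of Theorem 4.* The case $k=1$ is Theorem 2, so let $k\ge2$. By Lemma 5, it suffices to bound $n\tau(h)$ for $h\in\mathcal M_\infty$ such that $\hat h$ has the form (4), subject to (2).

1. **Reduction to one term.** By (5), only $O(d^2)$ units have $m_i>1/d$. Each has an effect of size at most two, so together they contribute $O(\min\{n,d^2\})$, which is negligible. Discard them. Orders below $k$ are also negligible.

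   What remains is $\alpha_k\sum_i\sum_{u=0}^kT_{iu}$. Here $T_{iu}$ is the sum of $\langle a_{iU},b_Q^i\rangle$ over disjoint $U,Q\subseteq N_i$ with $|U|=u$ and $|Q|=k-u$. Adding the $O(d^{k-1})$ intersecting pairs turns $T_{iu}$ into
$$
\Big\langle\sum_{|U|=u}a_{iU},\ \sum_{Q\subseteq N_i,\,|Q|=k-u}b_Q^i\Big\rangle=O\big(\sqrt{d^{k-u}m_i}\big),
$$
by the second bound in (2). Thus $T_{iu}=O(\sqrt{d^{k-1}m_i})$ for $u\ge1$, and only $\sum_iT_{i0}$ needs to be bounded.

2. **A first-order matrix.** For $I\subseteq N_i$ with $|I|\le k-1$, let $\bar a_{iI}$ be the sum of $a_{iU}$ over $U\subseteq N_i\setminus I$ with $|U|=k-1-|I|$. For $l\in[n]$, define
$$
F_{il}=\sum_{I\subseteq N_i\setminus\{l\},\ |I|\le k-1}\langle\bar a_{iI},b_{I\cup\{l\}}\rangle .
$$
Suppose that $l\notin N_i$. Then $a_{iU}=0$ whenever $l\in U$, so (4) gives
$$
F_{il}=\sum_{S\subseteq N_i,\,|S|=k-1}\hat h_i(S\cup\{l\})=0 .
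$$
Hence $F$ is supported on $G$.

3. **Its norms.** Cauchy–Schwarz gives $\|\bar a_{iI}\|^2\lesssim d^{k-1-|I|}$, so $\sum_I\|\bar a_{iI}\|^2\lesssim d^{k-1}$. Also $\sum_l\sum_{I\not\ni l}\|b_{I\cup\{l\}}\|^2\lesssim1$. Therefore $\gamma(F)\lesssim d^{(k-1)/2}$. By (5), $\|F_i\|_1\lesssim\sqrt{d^km_i}\le d^{(k-1)/2}$. The definition of $\vartheta_1$ now yields
$$
\Big|\sum_{i,l}F_{il}\Big|\lesssim d^{(k-1)/2}\,n\vartheta_1 .
$$

4. **Its row sums.** In $\sum_{l\in N_i}F_{il}$, the terms with $l\notin U$ add up to $\sum_u(k-u)T_{iu}$. The terms with $l\in U$ involve $O(d^{k-1})$ pairs. Hence $\sum_lF_{il}=kT_{i0}+O(\sqrt{d^{k-1}m_i})$. Summing over $i$ and using Steps 1 and 3 gives
$$
n\tau(h)\lesssim d^{(k-1)/2}\,n\vartheta_1+\sqrt{nd^k}.
$$
∎

*Proof of Theorem 5.*

1. **A random completion.** Suppose that $\epsilon>0$. Put $W_{ii}=1$ and
$$
W_{ij}=\frac{\mathbf 1\{j\in N_i\}-P_{ij}}{1-P_{ij}},\qquad i\ne j .
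$$
Then $W_{ij}=1$ whenever $j\in N_i$, so $n\vartheta_1\le\gamma^*(W)$ by Lemma 2(c).

   Let $X$ be the strict upper or lower triangle of $W$. Its entries are independent and centered, with variances at most $P_{ij}/\epsilon$. Thus $\sum_i\mathbb E\|X_i\|^2\le nD/\epsilon$, and $\sum_i\mathbb E|\langle X_i,b\rangle|\le\sqrt{nD/\epsilon}$ for $\|b\|\le1$. Results 2 and 3 of Appendix B give $\mathbb E\gamma^*(X)\lesssim\sqrt{nD/\epsilon}$. The diagonal contributes $\sqrt n$. By Markov's inequality, with probability at least $0.97$,
$$
\vartheta_1(G)^2\lesssim D/(\epsilon n). \tag{6}
$$

2. **Part (a).** By Chernoff's inequality, with probability at least $0.97$ all degrees lie in $[\rho_0D/2,3D]$. The graph is then balanced, with a constant depending on $\rho_0$ and $k$. Lemma 2(b) and Theorem 1 give the lower bound. Theorem 4, inequality (6) and $R_\infty\le4$ give the upper bound.

3. **Part (b), upper bound.** Take $d=D$. Lemma 2(a) gives $\vartheta_1^2\le D^2/n$. Combine this with (6) when $\epsilon>0$, and apply Theorem 4.

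4. **Part (b), lower bound.** Let $M_{iS}=\mathbf 1\{S\subseteq N_i\}$ for $|S|=k$, and let $M'$ be the same matrix for the complete blocks. Using one coordinate vector per block gives $\gamma(M')^2\le(n/D)\binom Dk$. Also $\mathbb E\|M'-M\|_F^2\le k\epsilon n\binom Dk$, and each unit has $|N_i|\ge D/4$ with probability $1-O(1/D)$.

   Two applications of Markov's inequality show that, with probability at least $0.94$,
$$
\gamma(M)^2\lesssim nD^k(\epsilon+1/D),\qquad \sum_{i,S}M_{iS}\gtrsim nD^k .
$$
The matrix $M/\max\{\gamma(M),D^k\}$ is feasible. Theorem 1 gives the stated lower bound.

5. **Local weights.** Unbiasedness and locality force $\hat w_i(S)=\alpha_kM_{iS}$ for $|S|=k$. At the schedule $Y_i\equiv1$, the risk is therefore at least $\alpha_k^2n^{-2}\sum_S(\sum_iM_{iS})^2$. At most $nD^{k-1}$ columns of $M$ are nonzero. Cauchy–Schwarz and Step 4 show that this risk is $\gtrsim D^{k+1}/n$. ∎

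*Proof of Proposition 1.*

1. **The graph.** Let $q$ be a large prime, $a=\lfloor q^{1/2}\rfloor$, $s=\lfloor q^{3/4}\rfloor$ and $\epsilon=s/q$. Regard $[s]$ as a subset of $\mathbb F_q$, and let $\Omega$ be the set of the $q^2$ affine functions on $\mathbb F_q$.

   The population contains a set $L=[s]\times\mathbb F_q$ and disjoint sets $J_\omega$, $\omega\in\Omega$, of size $a$. These units have empty neighborhoods. It also contains one unit for each $(\omega,\omega')\in\Omega^2$, with neighborhood
$$
J_\omega\cup\{(c,\omega(c)):c\in[s],\ \omega'(c)\notin[s]\}.
$$
Thus $n\asymp q^4$. Put $t_c=(\mathbf 1\{\omega'(c)\notin[s]\}-1+\epsilon)/\epsilon$. The values of a uniform affine function are pairwise independent. So over uniform $\omega'$, the $t_c$ are centered and uncorrelated, with variance at most $1/\epsilon$.

2. **Upper bounds on $\vartheta_1$ and $\vartheta_2$.** We construct weights $W$ that equal one whenever $S\subseteq N_i$, in three groups of columns. Unspecified entries are zero.

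   - For $S\subseteq J_\omega$, use weight one on the units with that $\omega$. The squared operator norm is at most $q^2a^2\le q^3$.
   - For $S=\{(c,y)\}$, give unit $(\omega,\omega')$ weight $(q\mathbf 1\{\omega(c)=y\}-1)/(q-1)$. Pairwise independence gives squared operator norm $O(q^3)$.
   - Every other pair $S$ inside a neighborhood determines $\omega$ and contains some $(c,\omega(c))$. Choose the least such $c$ and use weight $t_c$ on the units with that $\omega$. Each $(\omega,c)$ receives at most $a+s$ pairs, so the squared operator norm is at most $q^2(a+s)/\epsilon\le2q^3$.

   Lemmas 1(a) and 2(c) give $\max\{\vartheta_1,\vartheta_2\}^2\lesssim q^3/n\lesssim1/q$.

3. **Priors.** Call $(\omega,\omega')$ active if $(\epsilon/s)\sum_ct_c^2\le2$. This condition depends only on $\omega'$ and holds for at least half of these units. An active unit has $s(1-o(1))$ neighbors in $L$.

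   Take independent standard Gaussians $g_\omega$, $\omega\in\Omega$, and $g_l$, $l\in L$. Put
$$
\bar\chi_\omega=\frac1a\sum_{j\in J_\omega}\chi_j,\qquad X_i=\sqrt{\epsilon/s}\,\sum_ct_c\,g_{(c,\omega(c))}.
$$
Give each active unit the outcome
$$
Y_i^\pm=\kappa\Big\{g_\omega+\bar\chi_\omega X_i\pm\delta\,\bar\chi_\omega\sum_c(1-\epsilon+\epsilon t_c)\,\chi_{(c,\omega(c))}\Big\},
$$
and give all other units outcome zero. Here $\kappa=c_1/\sqrt{\log q}$ and $\delta=c_1q^{-9/8}$, for a small constant $c_1$.

   The factor $1-\epsilon+\epsilon t_c$ is the indicator that $(c,\omega(c))\in N_i$. Also $\operatorname{Var}X_i\le2$ and $\delta s\le1$. A Gaussian union bound shows that the schedule lies in $\mathcal M_{\ell_1}$ with probability $1-o(1)$.

4. **Total variation.** Given $Z$, the signed term is reproduced by shifting each $g_\omega$ by $\pm\delta(1-\epsilon)\bar\chi_\omega\sum_c\chi_{(c,\omega(c))}$ and each $g_l$ by $\pm\delta\sqrt{\epsilon s}\,\chi_l$. The expected squared length of this shift is at most
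$$
\delta^2(q^2s/a+\epsilon s^2q)\lesssim c_1^2 .
$$
For small $c_1$, the two laws of the data are within total variation $1/2$.

5. **Separation.** The signed term contributes $\pm\kappa\alpha_2\theta$ to $\tau$, where $\theta\asymp\delta s\asymp q^{-3/8}$. The only other contribution is $\kappa\alpha_1n^{-1}\sum_{i\text{ active}}X_i$. For each active $\omega'$, the average of $X_i$ over $\omega$ has variance at most $2/q$. That contribution therefore has standard deviation $O(\kappa q^{-1/2})=o(\kappa\theta)$.

   The testing step of Lemma 4, with the exceptional events of probability $o(1)$ removed, gives $R_{\ell_1}(G)\gtrsim q^{-3/4}/\log q$. Comparing with Step 2 and using $n\asymp q^4$ proves the claim. ∎
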